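# The Exact Worst-Case Exponent of a Hybrid Conjugate Gradient Projection Method for $(L_0,L_1)$-Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection method of Fang, Wang, and Ding combines two conjugate parameters, safeguarded by a constant $\mu>1$, with a weight obtained from the conjugacy condition. We study its worst-case number of iterations on convex constrained $(L_0,L_1)$-Lipschitz monotone equations. The tolerance and all parameters are fixed, and the initial distance $R$ to a solution tends to infinity. We prove that this number is $\exp((\kappa+o(1))L_1R)$, where $\kappa=1/\sqrt2$ in the plane and $\kappa=\sqrt{2/(2+\min\{\mu,2\})}$ in every dimension $n\ge3$. In these dimensions, no choice of weights in $[0,1]$ has an exponent below $1/\sqrt2$ or above that of the conjugacy weight. Thus, for $\mu<2$ and $n\geq3$, the conjugacy weight has the worst possible exponent, while weights of at least $1-\mu/2$ have the best. All the lower bounds use gradients of convex functions. An exponential lower bound also holds for the method's first published test problem in two variables, with the published parameters and suitable distant starting points.

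## 1. Introduction

This paper concerns the constrained equation

$$H(t)=0,\qquad t\in\mathscr C, \tag{1}$$

in which $\mathscr C\subseteq\mathbb R^n$ is closed and convex, and the continuous mapping $H:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(H(x)-H(x'))^T(x-x')\ge0,\qquad x,x'\in\mathbb R^n. \tag{2}$$

Many solvers for (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]. Fang et al. [2] formed the conjugate parameter as a convex combination of two safeguarded parameters and selected the weight by the conjugacy condition. They proved global convergence for Lipschitz mappings. Liu et al. [3] and Hamiss et al. [4] obtained convergence of related methods without Lipschitz continuity. Such convergence theorems do not distinguish one hybridization weight from another.

Common test mappings, such as $(e^{x_i}-2)_i$, are not globally Lipschitz. This mapping does satisfy the $(L_0,L_1)$-Lipschitz condition

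$$\|H'(x)\|\le L_0+L_1\|H(x)\|, \tag{3}$$

introduced for gradients by Zhang et al. [5] and studied for operators by Vankov et al. [6]. Let $R$ bound the initial distance to a solution, and let $\varepsilon$ be the residual tolerance. For unconstrained monotone equations satisfying (3), Choudhury and Loizou [7] proved that an extragradient method needs $O(1+(L_0R/\varepsilon+L_1R)^2)$ iterations. Their first estimate contains a power of $e^{L_1R}$, which their finer analysis removes. Rudomanov et al. [8] showed that, for $L_0R\ge\varepsilon$, the optimal oracle complexity is $L_0R/\varepsilon+(L_1R)^{6/5}$ up to a logarithmic factor. We know of no sharp bound under (3) for a conjugate gradient projection method.

We show that for the method of [2] the exponential factor cannot be removed, and we find its exponent. Let $N_n(R)$ be the worst-case number of iterations over all mappings, feasible sets, and starting points of this class in $\mathbb R^n$. For fixed tolerance and parameters,

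$$\lim_{R\to\infty}\frac{\ln N_n(R)}{L_1R}=
\begin{cases}1/\sqrt2,&n=2,\\[1mm]
\kappa(\mu):=\sqrt{\dfrac{2}{2+\min\{\mu,2\}}},&n\ge3.\end{cases} \tag{4}$$

For $n\ge3$, we also prove that $1/\sqrt2$ and $\kappa(\mu)$ are the best and worst exponents obtainable by changing the weight. The example attaining $1/\sqrt2$ is unconstrained. The example attaining $\kappa(\mu)$ for $\mu<2$ has a half-line as its feasible set.

Section 2 recalls the algorithm. Section 3 proves the upper bounds. Section 4 constructs matching examples and treats a test problem from [2]. Section 5 concludes.

## 2. Motivation and Algorithm

Write $H_k=H(t_k)$ and $y_{k-1}=H_k-H_{k-1}$, and let $r_k$ be the point accepted by the line search. The directions of [2] are $d_0=-H_0$ and

$$d_k=-H_k+\beta_kd_{k-1},\qquad \beta_k=(1-\varphi_k)\beta_k^1+\varphi_k\beta_k^2, \tag{5}$$

$$\beta_k^1=\frac{H_k^Tw_{k-1}}{\max\{\|H_{k-1}\|^2,\mu\|d_{k-1}\|\|w_{k-1}\|\}},\qquad
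\beta_k^2=\frac{\|H_k\|^2}{\mu(\|d_{k-1}\|^2+\|H_k\|^2)}, \tag{6}$$

where $\mu>1$ and $w_{k-1}=y_{k-1}+\|H_{k-1}\|(r_{k-1}-t_{k-1})$.

A *weight rule* is any way of choosing $\varphi_k\in[0,1]$; it may use complete knowledge of the problem. The *conjugacy rule* of [2] solves $d_k^Ty_{k-1}=0$ and truncates the result:

$$\varphi_k=P_{[0,1]}\left[\frac{\beta_k^1-\beta_k^{\rm HS}}{\beta_k^1-\beta_k^2}\right],\qquad
\beta_k^{\rm HS}=\frac{H_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{7}$$

Here $P$ denotes Euclidean projection. If a denominator vanishes, any value in $[0,1]$ may be used.

The step size $\alpha_k$ is the largest $\alpha\in\{a\rho^i:i=0,1,\dots\}$ satisfying

$$-H(t_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\gamma(\|H(t_k+\alpha d_k)\|)\,\|d_k\|^2. \tag{8}$$

Following [9, 10], Fang et al. take $\gamma(s)=\min\{1,s/\nu\}$ with $\nu\ge1$. We allow any nondecreasing $\gamma:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$. This also covers the search of Zhang and Zhou [11] and, after rescaling $\sigma$, the search used in [4].

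**Algorithm 1.**

*Step 0.* Take $t_0\in\mathscr C$, $\varepsilon,a,\sigma>0$, $\rho\in(0,1)$, $m\in(0,2)$, $\mu>1$, and a weight rule. Set $k=0$.

*Step 1.* Stop if $\|H_k\|\le\varepsilon$.

*Step 2.* Find $d_k$ and $\alpha_k$ from (5), (6), and (8). Put $r_k=t_k+\alpha_kd_k$, and stop if $\|H(r_k)\|\le\varepsilon$.

*Step 3.* Set

$$u_k=\frac{H(r_k)}{\|H(r_k)\|},\qquad \delta_k=u_k^T(t_k-r_k),\qquad t_{k+1}=P_{\mathscr C}[t_k-m\delta_ku_k].$$

Increase $k$ by one and return to Step 1.

We work in exact arithmetic and count only iterations that reach Step 3.

The following picture guides the proofs. Since $\gamma$ is bounded, (8) can accept a very large residual that is almost orthogonal to $d_k$. The iterate then hardly moves, but the direction continues to evolve. If $\mu\ge2$, it aligns with $-H_k$. If $\mu<2$, the conjugacy rule can make it alternate between two fixed directions. These two geometries allow different residual sizes at distance $R$ from a solution.

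## 3. Complexity Analysis

Fix $K,L>0$, let $R\ge1$, and assume the following in addition to (2).

**(H3.1)** Problem (1) has a solution $t^*$ with $\|t_0-t^*\|\le R$.

**(H3.2)** For all $x,x'\in\mathbb R^n$,

$$\|H(x')-H(x)\|\le(K+\|H(x)\|)\big(e^{L\|x'-x\|}-1\big).$$

By Grönwall's inequality, a $C^1$ mapping satisfying (3) satisfies (H3.2) with $L=L_1$ and $K=L_0/L_1$. All our examples are $C^1$ and satisfy (3), so the results hold for either definition of the class.

For a given weight rule, $N_n(R)$ denotes the supremum of the iteration count over all such $(H,\mathscr C,t_0)$ in $\mathbb R^n$. In this section we translate so that $t^*=0$. Constants may depend on $K,L,\gamma$ and the parameters of Step 0, but not on the problem, $n$, $k$, or $R$.

Define

$$g_k=\frac{H_k}{\|H_k\|},\quad v_k=-\frac{d_k}{\|d_k\|},\quad \lambda_k=\frac{\|d_k\|}{\|H_k\|},\quad \tau_k=\frac{\beta_k\|d_{k-1}\|}{\|H_k\|},\quad \ell_k=\|r_k-t_k\|.$$

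Then (5) becomes

$$\lambda_kv_k=g_k+\tau_kv_{k-1}. \tag{9}$$

The first lemma collects standard estimates; compare [1, 2].

**Lemma 1.** *Let $c_0=(1-1/\mu)/2$. The line search terminates, and there is $c_1>0$ such that*

$$|\tau_k|\le1/\mu,\qquad 2c_0\le\lambda_k\le2,\qquad g_k^Tv_k\ge c_0,\qquad \ell_k\ge c_1.$$

*Moreover, $u_k^Tr_k\ge0$ and*

$$\|t_{k+1}\|^2\le\|t_k\|^2-2m\delta_k\,u_k^Tr_k-m(2-m)\delta_k^2. \tag{10}$$

*Proof.* The bound on $\tau_k$ follows from (6), and the next two follow from (9). At $r=t_k-\ell v_k$, test (8) reads $H(r)^Tv_k\ge\sigma\gamma(\|H(r)\|)\ell$. Since $\|H_k\|>\varepsilon$,

$$\|H(r)-H_k\|\le(1+K/\varepsilon)(e^{L\ell}-1)\|H_k\|.$$

Thus $H(r)^Tv_k\ge c_0\|H_k\|/2\ge\sigma\ell$ for all $\ell$ up to some constant $\bar\ell>0$. Hence $\ell_k\ge\min\{\rho\bar\ell,2ac_0\varepsilon\}$.

Monotonicity and $H(0)=0$ give $u_k^Tr_k\ge0$. Finally, (10) follows from nonexpansiveness of $P_{\mathscr C}$ and $u_k^Tt_k=\delta_k+u_k^Tr_k$. □

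In particular, $\|t_k\|\le R$. The next lemma shows that a very short step requires two hyperplanes to be far from the solution. Its first step compares $H(x)$ with the value at a point shifted from the solution along $H(x)$, a device also used in [8, Section 3.2].

**Lemma 2.** *There is a constant $C$ such that*

$$\delta_k\ge\frac1{CR}\exp\big(-L\min\{u_k^Tr_k,\ g_k^Tt_k\}\big),\qquad \sum_k\delta_k\le CR^3. \tag{11}$$

*Proof.* Suppose $H(x)\neq0$, and put $u=H(x)/\|H(x)\|$ and $x'=(u^Tx+1)u$. Then $u^Tx\ge0$ and $\|x'-x\|\le1+\|x\|$. By (2), and by (H3.2) applied at the origin,

$$\|H(x)\|=H(x)^T(x'-x)\le H(x')^T(x'-x)\le Ke^L(1+\|x\|)e^{Lu^Tx}. \tag{12}$$

Monotonicity between $r_k$ and $t_k+u_k$ also gives

$$(1+\delta_k)\|H(r_k)\|\le(1+\ell_k)\|H(t_k+u_k)\|\le C\ell_k\|H_k\|.$$

Apply (12) at $r_k$ and at $t_k$. Since $1+\|r_k\|\le CR\ell_k$, we obtain

$$\|H(r_k)\|\le CR\ell_k\exp\big(L\min\{u_k^Tr_k,g_k^Tt_k\}\big).$$

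The line search gives $\delta_k\ge\sigma\gamma(\varepsilon)\ell_k^2/\|H(r_k)\|$, which proves the first assertion.

It follows that either $u_k^Tr_k\ge1$ or $\delta_k\ge e^{-L}/(CR)$. In both cases the decrease in (10) is at least a constant times $\delta_k/R$. Summation proves the second assertion. □

We now use the particular form of (5) and (6) to exclude long runs of very short steps.

**Lemma 3.** *Let $\kappa<1$, and suppose one of the following holds:*

*(a) for some $\bar\mu\in(1,2]$, we have $\kappa>\kappa(\bar\mu)$ and $1-\varphi_k\le\mu/\bar\mu$ for all $k$;*

*(b) $n=2$ and $\kappa>1/\sqrt2$.*

*Then there is an integer $J$ such that, for all sufficiently large $R$, no $J+1$ consecutive iterations satisfy $\delta_k\le e^{-\kappa LR}$.*

*Proof.* Fix $J$, and suppose the inequality holds for $j\le k\le j+J$. Below, $k$ lies in this range, and $o(1)$ refers to $R\to\infty$, uniformly over problems and blocks.

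Since $\|t_k-t_j\|=o(1)$, (H3.2) gives $\|H_k-H_j\|=o(\|H_j\|)$ and $g_k=g_j+o(1)$. Put $p=t_j/\|t_j\|$. Lemma 2 and $u_k^Tt_k\ge u_k^Tr_k$ imply that $g_k^Tp$ and $u_k^Tp$ are at least $\kappa-o(1)$. Also, $u_k^Tv_k=\delta_k/\ell_k=o(1)$. Therefore

$$g_k^Tp\ge\kappa-o(1),\qquad |v_k^Tp|\le\sqrt{1-\kappa^2}+o(1). \tag{13}$$

Let $k>j$. Taking the inner product of (9) with $p$ yields

$$(\lambda_k+|\tau_k|)^2\ge B-o(1),\qquad B=\frac{\kappa^2}{1-\kappa^2}. \tag{14}$$

Put $\pi_k=g_k^Tv_{k-1}$, so that $\pi_k\ge c_0-o(1)$. Because $\|y_{k-1}\|=o(\|H_{k-1}\|)$ and $\ell_{k-1}\ge c_1$,

$$w_{k-1}/\|w_{k-1}\|=-v_{k-1}+o(1).$$

As $\beta_k^2>0$, formulas (5) and (6) now give

$$\tau_k\ge-(1-\varphi_k)\pi_k/\mu-o(1). \tag{15}$$

We claim that, for large $R$,

$$\lambda_k^2-\tau_k^2\ge c_2>0, \tag{16}$$

with $c_2$ independent of $J$. By (9), $\lambda_k^2=1+2\tau_k\pi_k+\tau_k^2$. Thus the left side of (16) is at least $1$ whenever $\tau_k\ge0$.

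In case (a), suppose $\tau_k<0$. Then (15) gives $\pi_k\ge\bar\mu|\tau_k|-o(1)$, so

$$\lambda_k^2+(2\bar\mu-1)\tau_k^2\le1+o(1).$$

Together with (14), this implies

$$\frac{\bar\mu B}{2}-o(1)\le\bar\mu(\lambda_k^2+\tau_k^2)\le1+(\bar\mu-1)(\lambda_k^2-\tau_k^2)+o(1).$$

The assumption $\kappa>\kappa(\bar\mu)$ says exactly that $\bar\mu B/2>1$. This proves (16).

In case (b), choose coordinates with $p=(1,0)$. By (13), the first coordinate of $g_k$ exceeds $1/\sqrt2$, and the second coordinates of $v_{k-1}$ and $v_k$ exceed $1/\sqrt2$ in absolute value. These second coordinates have the same sign, because (15) gives

$$\lambda_kv_k^Tv_{k-1}=\pi_k+\tau_k>0.$$

Hence $\det(g_k,v_k)$ and $\det(g_k,v_{k-1})$ are nonzero and have the same sign. By (9), $\tau_k>0$, and (16) follows.

Thus $|\tau_k|/\lambda_k\le Q:=\sqrt{1-c_2/4}<1$. Projecting (9) onto $g_j^\perp$ and iterating shows that the component of $v_{j+J}$ orthogonal to $g_j$ has norm at most $Q^J+o(1)$. Since $g_j^Tv_{j+J}>0$, we have $\|v_{j+J}-g_j\|\le2Q^J+o(1)$. Now (13) gives

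$$\kappa\le\sqrt{1-\kappa^2}+2Q^J+o(1).$$

As $\kappa>1/\sqrt2$, this is impossible when first $J$, and then $R$, is large. □

**Theorem 1.** *Under (2), (H3.1), and (H3.2), every weight rule satisfies*

$$\limsup_{R\to\infty}\frac{\ln N_n(R)}{LR}\le\kappa(\mu).$$

*The bound improves to $1/\sqrt2$ if $n=2$, or if the rule always has $\varphi_k\ge1-\mu/2$.*

*Proof.* By Lemma 2, at most $CR^3e^{\kappa LR}$ iterations have $\delta_k>e^{-\kappa LR}$. Whenever Lemma 3 applies, it follows that

$$N_n(R)\le(J+1)(1+CR^3e^{\kappa LR})$$

for large $R$. For the three assertions use, respectively, case (a) with $\bar\mu=\min\{\mu,2\}$, case (b), and case (a) with $\bar\mu=2$. Then let $\kappa$ decrease to its threshold. □

*Remark 1.* For $n=1$ we have $\delta_k=\ell_k\ge c_1$, so (10) gives $O(R^2)$ iterations. The same bound holds in all dimensions for the unbounded factor $\gamma(s)=s$ of [1]. Indeed, $\|H(r)\|\le2\|H_k\|$ for small $\ell$ in the proof of Lemma 1. Hence $\ell_k$ is still bounded below, and now $\delta_k\ge\sigma\ell_k^2$.

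## 4. Worst-Case Examples

### 4.1. A common construction

Fix $\xi\in(0,1/4)$. We choose a large constant $W$ and then let $z\to\infty$. Put

$$L'=(1-\xi)L,\qquad A=e^{(1-3\xi)Lz},\qquad \omega=z/A.$$

Let $U$ be a $C^2$ function with $U=0$ on $(-\infty,0]$, $U'=1$ on $[W,\infty)$, and $0\le U''\le2/W$. Then $s-W\le U(s)\le\max\{s,0\}$. Define

$$f(s)=\Gamma\Big(K\big(e^{L'U(s-\sqrt z)}-1\big)\Big),\qquad
\Gamma(s)=\begin{cases}s,&s\le A,\\A+\tanh(s-A),&s\ge A.\end{cases}$$

The function $f$ is $C^1$, nondecreasing, and zero on $(-\infty,\sqrt z]$. Since $\Gamma$ is concave, $\Gamma(0)=0$, and $\Gamma'\le1$, we have $f'\le L'(K+f)$. For large $z$, we also have $f(z/2)\ge z^4$, and $f$ is strictly increasing on $[(1-\xi)z,\infty)$ with values in $[A,A+1]$.

**Lemma 4.** *Fix $C_0$, and let $\Psi$ be a $C^2$ convex function satisfying*

$$\Psi(0)\le\sqrt z,\qquad \tfrac12\le\|\nabla\Psi\|\le1+C_0/W,\qquad \|\nabla^2\Psi\|\le C_0/W. \tag{17}$$

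*If $W$ is large enough in terms of $C_0,L,\xi$, then $H=f(\Psi)\nabla\Psi$ is the gradient of a convex function, vanishes at $0$, and satisfies $\|H'\|\le L(K+\|H\|)$.*

*Proof.* A primitive of $f$ is convex and nondecreasing, so its composition with $\Psi$ is convex. We have $f(\Psi(0))=0$. Finally,

$$\|H'\|\le L'K(1+C_0/W)^2+\big(L'(1+C_0/W)+2C_0/W\big)\|H\|,$$

and $L'<L$. □

In the next two examples, $d_k$ is a negative multiple of a bounded vector $p_k$ with first coordinate $1$. Write the trial points as $r(h)=t_k-hp_k$, and put $S(h)=\nabla\Psi(r(h))^Tp_k$. We use three facts.

- A value $h$ passes (8) if $f(\Psi(r(h)))S(h)\ge\sigma h\|p_k\|^2$.
- If $f(\Psi(r(h)))S(h)<0$, then $h$ and all larger values fail, by monotonicity.
- The first trial value will be at least a constant times $A$. Thus, if all $h\le h_-$ pass and all $h\ge h_+$ fail, with $h_+=O(z^2)$, the accepted value satisfies $\rho h_-<h_k<h_+$.

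For $W\geq C_0$, (17) also gives

$$\tfrac12h_kS(h_k)\le\delta_k\le2h_kS(h_k). \tag{18}$$

All iterates and accepted points considered in these two examples have $\Psi\ge z/2$, so neither stopping test is met.

### 4.2. A lower bound for every weight rule

**Theorem 2.** *For every $n\ge2$ and every weight rule,*

$$\liminf_{R\to\infty}\frac{\ln N_n(R)}{LR}\ge\frac1{\sqrt2}.$$

*This holds already for unconstrained gradients of convex functions.*

*Proof.* Extra coordinates on which $H$ vanishes have no effect, so take $n=2$. Put $M=2/\rho$, let $W\ge4$, and define

$$\Psi(x)=x_1+\chi(x_2-x_1),\qquad \chi(s)=(1-\omega)U(s)+2\omega U(s-MW).$$

Here $\nabla\Psi=(1-\chi',\chi')$, with $0\le\chi'\le1+\omega$ and $0\le\chi''\le4/W$. Hence (17) holds with an absolute $C_0$ for large $z$. Take $t_0=(z,z-2)$ and $R=\sqrt2z$.

Suppose $t_0,\dots,t_k$ lie within distance $1$ of $t_0$. At these points $-4\le x_2-x_1\le0$, so their residuals are positive multiples of $e_1=(1,0)$. Consequently $p_k=e_1$ for every weight rule.

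For $h\le(M+2)W$, we have $f(\Psi(r(h)))\ge A$. If $h\le MW$, then $S(h)\ge\omega$, and $h$ passes because $A\omega=z\ge\sigma MW$. On the other hand, $S((M+2)W)=-\omega$. Thus $2W<h_k<(M+2)W$, which implies $S(h_k)\le\omega$.

By (18), the iterate moves by at most $2m(M+2)W\omega$. It therefore needs at least $A/(2m(M+2)Wz)$ iterations to leave the unit ball about $t_0$. Let $z\to\infty$ and then $\xi\to0$. □

### 4.3. A larger lower bound for the conjugacy rule

Let $1<\mu<2$ and use (7). Define

$$c=\sqrt{\mu/2},\qquad b=c\sqrt{1-c^2},\qquad \theta_*=\sqrt{2/\mu-1},\qquad M=\frac8{\rho\theta_*},$$

$$F(\theta)=\frac{\theta}{\mu-1+\mu\theta^2},\qquad \zeta(\theta)=c^2+b|\theta|=1+b(|\theta|-\theta_*).$$

Note that $c>1/\sqrt2$, $b\le1/2$, and $\theta_*<1$.

The map $F$ fixes $\theta_*$, and $F'(\theta_*)=2\mu-3$. The derivative of $s\mapsto\ln F(e^s)$ lies in $(-1,1)$. This map is therefore a contraction on each compact interval centred at $\ln\theta_*$, so every positive orbit of $F$ converges to $\theta_*$.

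Put $\bar\theta=1+\max F$ and $F_*=(1+|2\mu-3|)/2<1$. Take $W\ge\bar\theta$ so large that $\theta_0:=1/(W^2+W)<\theta_*/2$. Next choose $\eta\in(0,W^{-2})$ such that

$$|F'|\le F_*\ \text{ on }[\theta_*-\eta,\theta_*+\eta],\qquad (1+\eta)\zeta(\theta_*/2)<1, \tag{19}$$

$$(1+\eta)\zeta(F^k(\theta_0))\ne1\quad\text{for all }k\ge0. \tag{20}$$

Condition (19) holds for all small $\eta$, and (20) excludes only countably many values.

In this subsection, constants $C,C'$ are independent of $W,\eta,z$. The symbols $O$ and $o$ refer to $z\to\infty$ with $W$ and $\eta$ fixed. We take $z$ large; in particular, $\omega<\eta$.

Let $V(s)=U(s)+U(-s)$. For a number $Z\in(\rho z^2,z^2]$ specified below, set

$$\begin{aligned}
\chi(s)&=(1-\eta)U(s)+(\eta-\omega)U(s-MW)+(\eta+\omega)U(s-M^2W),\\
\Lambda(x)&=-c^2x_1+bV(x_2)+cx_3,\\
\Psi_1(x)&=x_1+\chi(\Lambda(x))+W^{-1}U(x_1+x_2/W-z+W),\\
\Psi_2(x)&=x_3+z^{-3/2}V(x_1+Z),\\
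\Psi&=\Psi_1+U(\Psi_2-\Psi_1).
\end{aligned}$$

The last term of $\Psi_1$ tilts the first direction. The function $\Psi_2$ limits progress while the tilt grows. The term $\chi\circ\Lambda$ makes the steps exponentially short once the directions have settled into an oscillation.

We verify (17). The functions $\Psi_1,\Psi_2$ are convex, and $(s,s')\mapsto s+U(s'-s)$ is convex and nondecreasing in each argument. Hence $\Psi$ is convex, and $\nabla\Psi$ is a convex combination of $\nabla\Psi_1$ and $\nabla\Psi_2$. Since

$$\|e_1+\nabla\Lambda\|^2\le(1-c^2)^2+b^2+c^2=1,\qquad 0\le\chi'\le1+\eta,$$

both gradients have norm at most $1+4/W$. Put $q=(1,0,c)$. Then $q^T\nabla\Lambda=0$, so

$$q^T\nabla\Psi\ge\min\{1,c-z^{-3/2}\}\ge1/\sqrt2. \tag{21}$$

As $\|q\|\le\sqrt2$, this gives $\|\nabla\Psi\|\ge1/2$. Every term of $\nabla^2\Psi$ is a value of $U''$ times a matrix bounded by an absolute constant. Finally, $\Psi(0)\le\Psi_2(0)\le\sqrt z$. Thus Lemma 4 applies.

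Take

$$\mathscr C=\{sq:s\ge0\},\qquad t_0=zq,\qquad R=z\|q\|=z/\kappa(\mu),$$

and write $t_k=z_kq$. We have $\Psi=\Psi_1$ near every point $sq$ with $(1-\xi/2)z\le s\le z$. Therefore

$$H_0=f(\Psi_1(t_0))(1+1/W)(1,\theta_0,0),\qquad
H(sq)=f(s)e_1\ \text{ for }(1-\xi/2)z\le s\le z-W. \tag{22}$$

In particular, $H_0$ does not depend on $Z$. We choose $Z$ to be the member of the geometric sequence of trial values $h$ for iteration $0$ that lies in $(\rho z^2,z^2]$.

Call iteration $k$ *regular* if the following hold:

- $z_k\ge(1-\xi/2)z$;
- either $k=0$ or $z_k\le z-W$;
- $d_k$ is a negative multiple of $p_k=(1,\theta_k,0)$, with $|\theta_k|\le\bar\theta$.

Put $\Delta_k=\big||\theta_k|-\theta_*\big|$. The next lemma describes the line search at a regular iteration.

**Lemma 5.** *Fix $\iota>0$. For large $z$, every regular iteration has the following properties.*

*(i) If $(1+\eta)\zeta(\theta_k)\le1-\iota$, then $h_k>\rho Z$ and $\delta_k\le4\sqrt z$. If also $k=0$, then $\delta_0\ge\rho\sqrt z/2$.*

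*(ii) If $k\ge1$ and $(1+\eta)\zeta(\theta_k)>1$, then $W/C\le h_k\le CW$ and $\delta_k\le CW$.*

*(iii) If $k\ge1$ and $\Delta_k\le\eta$, then (ii) applies and $\delta_k\le CW\eta$. If also $\Delta_k\le\omega$, then $\delta_k\le CW\omega$.*

*Proof.* Write $\zeta=\zeta(\theta_k)$. Along the trial ray,

$$h/2\le\Lambda(r(h))\le\zeta h,\qquad
\nabla\Psi_1^Tp_k\ge1-\chi'(\Lambda)\big(c^2+b|\theta_k|U'(h|\theta_k|)\big). \tag{23}$$

The last term of $\Psi_1$ contributes nonnegatively here because $|\theta_k|\le W$. For $k\ge1$ that term vanishes on the whole ray, and the last inequality is an equality.

(i) By (23), $\nabla\Psi_1^Tp_k\ge\iota$. Also, $\nabla\Psi_2^Tp_k=z^{-3/2}V'(z_k-h+Z)$ equals $z^{-3/2}$ for $h\le Z$ and $-z^{-3/2}$ for $h\ge Z+2z$. On the whole ray,

$$\Psi\ge\Psi_2-W\ge cz_k-W\ge z/2.$$

Thus $f(\Psi)S\ge z^{5/2}$ for $h\le Z$, and all these values pass.

For $h\ge\rho Z$, we have $\Psi_1\le z+1-\iota h<0$, so $\nabla\Psi=\nabla\Psi_2$. It follows that $\rho Z<h_k<Z+2z$ and $S(h_k)\le z^{-3/2}$. For $k=0$, the choice of $Z$ and the inequality $Z/\rho>Z+2z$ force $h_0=Z$. Now use (18).

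(ii) By (19), $|\theta_k|>\theta_*/2$. Put $h_+=2(M^2+1)W$. For $h\le h_+$, we have $\Psi=\Psi_1$ and $f(\Psi)\ge A$. Formula (23) gives $S\le1$ there, and

$$S(h_+)=1-(1+\eta)\zeta<0.$$

Since $S(0)=1$ and $|S'|\le C_0\|p_k\|^2/W$, we have $S\ge1/2$ on an interval $[0,W/C']$. All values in this interval pass, and the assertions follow.

(iii) Here $|\zeta-1|\le\eta/2$, so $(1+\eta)\zeta>1$. For $h\le MW/2$, (23) gives $\chi'\le1-\eta$ and $S\ge\eta/2$. These values pass, so $h_k>\rho MW/2=4W/\theta_*$. At the accepted point, both $\Lambda$ and $h_k|\theta_k|$ are at least $W$. Hence

$$S(h_k)\le1-(1-\eta)\zeta\le2\eta.$$

If $\Delta_k\le\omega$, then for $h\le M^2W/2$ we have $\chi'\le1-\omega$ and $f(\Psi)S\ge A\omega/2=z/2$. These values also pass. Thus $h_k>4MW$, so $\Lambda(r_k)\ge(M+1)W$ and

$$S(h_k)\le1-(1-\omega)\zeta\le2\omega.$$

Both bounds on $\delta_k$ follow from (18). □

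In each case $\delta_k>0$ by (8). Projection onto $\mathscr C$ and (21) give

$$m\delta_k/6\le z_k-z_{k+1}=m\delta_k\,q^Tu_k/\|q\|^2\le m\delta_k. \tag{24}$$

Iteration $0$ falls under (i), for a suitable $\iota$, by (19). Hence $z_1\le z-W$.

We next determine the direction selected by the conjugacy rule.

**Lemma 6.** *Let $W$, and then $z$, be large. Suppose iteration $k-1$ is regular and falls under Lemma 5(i) or (ii), and suppose $z_k\ge(1-\xi/2)z$. Then $\varphi_k=0$, iteration $k$ is regular, and*

$$\theta_k=-F(\theta_{k-1})+\begin{cases}O(z^{-2}),&k=1,\\O(1/A),&k\ge2,\end{cases} \tag{25}$$

*uniformly in $k$.*

*Proof.* By (22) and (24), $g_k=e_1$. For $k\ge2$, the vector $y_{k-1}$ is a strictly negative multiple of $e_1$ of norm at most $1$. For $k=1$,

$$y_0=-(A/W)(1,1/W,0)+O(1).$$

In both cases, $-e_1^Ty_{k-1}>\|y_{k-1}\|/\mu$ and $0<-v_{k-1}^Ty_{k-1}\le\|y_{k-1}\|$. Consequently,

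$$\frac{\beta_k^{\rm HS}\|d_{k-1}\|}{\|H_k\|}=-\frac{e_1^Ty_{k-1}}{v_{k-1}^Ty_{k-1}}<-\frac1\mu,$$

and (6) gives $\beta_k^{\rm HS}<\beta_k^1$.

Write $w_{k-1}=-\|H_{k-1}\|\ell_{k-1}(v_{k-1}+E_k)$. By Lemma 5, $\|E_k\|=O(z^{-2})$ for $k=1$, and $\|E_k\|=O(1/A)$ otherwise. Since $\ell_{k-1}\ge W/C$ and $W$ is large,

$$\mu\|d_{k-1}\|\|w_{k-1}\|\ge\tfrac12(\mu-1)\ell_{k-1}\|H_{k-1}\|^2\ge\|H_{k-1}\|^2.$$

Thus the maximum in (6) is its second entry, and

$$\frac{\beta_k^1\|d_{k-1}\|}{\|H_k\|}=-\frac{e_1^Tv_{k-1}}\mu+O(\|E_k\|)<0.$$

We have shown that $\beta_k^{\rm HS}<\beta_k^1<0<\beta_k^2$, so (7) selects $\varphi_k=0$. Equation (9) becomes

$$\lambda_kv_k=e_1-\frac{(1,\theta_{k-1},0)}{\mu(1+\theta_{k-1}^2)}+O(\|E_k\|).$$

Its third coordinate is exactly zero, and its first is at least $1-1/\mu$. Dividing the second coordinate by the first proves (25), and hence $|\theta_k|\le\bar\theta$. □

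**Theorem 3.** *For $1<\mu<2$ and $n\ge3$, the conjugacy rule satisfies*

$$\liminf_{R\to\infty}\frac{\ln N_n(R)}{LR}\ge\sqrt{\frac2{2+\mu}}.$$

*This holds already for gradients of convex functions with a half-line as the feasible set.*

*Proof.* It suffices to treat $n=3$. Choose $k_1\ge1$, independent of $z$, with $|F^{k_1}(\theta_0)-\theta_*|<\eta/2$. Choose $\iota>0$ smaller than all the numbers $|1-(1+\eta)\zeta(F^k(\theta_0))|$ with $k\le k_1$. This is possible by (20).

Lemmas 5 and 6 show inductively that iterations $0,\dots,k_1$ are regular, fall under (i) or (ii), and satisfy $|\theta_k|=F^k(\theta_0)+o(1)$. By (24), $z-z_{k_1}=O(\sqrt z)$.

From then on, as long as $z_k\ge(1-\xi/2)z$, relations (19) and (25) give

$$\Delta_k\le F_*\Delta_{k-1}+O(1/A).$$

By induction, the iterations remain regular, $\Delta_k\le\eta$, and $\Delta_k\le F_*^{k-k_1}+O(1/A)$. Put

$$k_2=k_1+\left\lceil\frac{Lz}{\ln(1/F_*)}\right\rceil.$$

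By Lemma 5(iii), the total decrease of $z_k$ between $k_1$ and $k_2$ is at most $C'zW\eta\le C'z/W$. Since $C'$ does not depend on $W$, we may have chosen $W\ge8C'/\xi$. Hence $z_{k_2}\ge(1-\xi/4)z$.

For $k\ge k_2$ we have $\Delta_k=O(1/A)$, so $\Delta_k\le\omega$. Each further iteration decreases $z_k$ by at most $mCW\omega$. Reaching $(1-\xi/2)z$ therefore takes at least

$$\frac{\xi z}{4mCW\omega}=\frac{\xi}{4mCW}\,e^{(1-3\xi)\kappa(\mu)LR}$$

iterations. Let $R\to\infty$ and then $\xi\to0$. □

Theorems 1–3 together give the main result.

**Corollary 1.** *Fix $K,L,\gamma$ and the parameters of Algorithm 1. Under (2), (H3.1), and (H3.2), the conjugacy rule satisfies (4) with $L_1=L$. For $n\ge2$, no weight rule has a larger exponent. The smallest possible exponent is $1/\sqrt2$, and it is attained by every rule with $\varphi_k\ge1-\mu/2$ for all $k$.*

### 4.4. A published test problem

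Exponential behaviour does not require a specially constructed mapping. In two variables, Problem 1 of [2] is

$$H(x)=(e^{x_1}-2,\ e^{x_2}-2),\qquad \mathscr C=\mathbb R^2_+. \tag{26}$$

It satisfies (3) with $L_0=2$ and $L_1=1$. We use the line search and parameters of [2]:

$$\mu=3,\quad \rho=\tfrac12,\quad m=\tfrac32,\quad a=1,\quad \sigma=10^{-4},\quad \nu=1.25,\quad \varepsilon=10^{-6}.$$

**Theorem 4.** *Let $z\ge30$, and let $t_0$ be within distance $1/20$ of $\bar t=(2z,\ z+\frac12\ln z)$. With these parameters and any weight rule, Algorithm 1 performs at least $8\cdot10^{-7}z^{-3/2}e^z$ iterations on (26).*

*Proof.* Put $E=\sqrt z\,e^{-z}$. Suppose $t_0,\dots,t_k$ lie within distance $1/10$ of $\bar t$. At each of these points, the ratio of the second component of $H$ to the first differs from $E$ by at most $0.16E$. For $p=(-E,1)$, equation (9) therefore gives

$$|p^Tv_0|\le0.16E,\qquad |p^Tv_j|\le0.24E+\tfrac12|p^Tv_{j-1}|.$$

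Hence $|p^Tv_k|\le0.48E$. The first coordinate of $v_k$ is positive by (9), and so exceeds $0.99$. Thus $d_k$ is a negative multiple of $(1,\theta)$, with $E/2\le\theta\le3E/2$.

Put $r(h)=t_k-h(1,\theta)$, $D(h)=H(r(h))^T(1,\theta)$, and $\bar h=2\cdot10^4z$. For $h\le\bar h$ we have $h\theta<10^{-6}$. The second component of $H(r(h))$ then lies between $0.9\sqrt z\,e^z$ and $1.11\sqrt z\,e^z$, and its contribution to $D(h)$ lies between $0.45z$ and $1.7z$.

In particular, $D(h)\ge0.45z-2$ in this range, so all $h\le6z$ pass (8). At $h=3z$, the first component of $H(r(h))$ is negative. Monotonicity gives $D(h)\le1.7z$ for every $h\ge3z$.

For $h>\bar h$, the first component has absolute value greater than $\nu$, so $\gamma=1$. Since $\sigma h>2z$, all these values fail. The first trial value exceeds $e^{2z}/2>\bar h$. We conclude that $3z<h_k\le\bar h$, that neither stopping test is met, and that

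$$\|t_{k+1}-t_k\|\le\frac32\cdot\frac{\bar h\cdot1.7z}{0.9\sqrt z\,e^z}\le6\cdot10^4z^{3/2}e^{-z}.$$

The iterates must travel at least $1/20$ to leave the ball, which proves the bound. □

For example, from $t_0=(80,41.85)$ the method needs more than $7\cdot10^8$ iterations. This does not conflict with the experiments in [2], whose starting points have no coordinate larger than $2$.

## 5. Conclusion

At fixed tolerance, we have determined the exponential dependence of the hybrid method of [2] on the initial distance for $(L_0,L_1)$-Lipschitz monotone equations. Changing the weight cannot improve the exponent when $\mu\ge2$ or $n=2$. When $\mu<2$ and $n\ge3$, truncating (7) to $[1-\mu/2,1]$ lowers it from $\sqrt{2/(2+\mu)}$ to $1/\sqrt2$, and no weight rule does better. By contrast, the unbounded line search factor of [1] gives $O(R^2)$ iterations with the same directions.

We have not determined the subexponential factors in (4), or whether the exponent of Theorem 3 can be attained without constraints.
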